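\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\GCWA}{\ensuremath{\mathrm{GCWA}^*}}
\newcommand{\PWS}{\ensuremath{\mathrm{PWS}}}
\newcommand{\XPWS}{\ensuremath{\mathrm{PWS}^*}}
\newcommand{\Sem}{\ensuremath{\mathrm{Sem}}}
\newcommand{\CT}{\mathcal{T}}
\DeclareMathOperator{\der}{der}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\const}{const}
\DeclareMathOperator{\Core}{Core}
\newcommand{\proofpart}[1]{\par\smallskip\noindent\emph{#1.}\ }

\title{Invariant Closed World Semantics for Weakly Acyclic Data Exchange:\\
A Normal Form and the Limits of Tractability}
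\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hernich sought a closed world semantics for relational data exchange that is
invariant under logical equivalence of schema mappings and reads existential
quantifiers inclusively. He proposed the \GCWA-semantics, and proved that
universal queries have polynomial data complexity under it for mappings given by
packed st-tgds. We formalize the requirements, taking ``closed world'' to mean
that every target atom is derivable from the source, and study all semantics
that meet them. The least of these is \GCWA. There is also a greatest one, which
we call \XPWS.

Every weakly acyclic mapping has a computable normal form on which \XPWS{} is the
ordinary possible worlds semantics. Under \XPWS, universal queries can be
answered in polynomial time (data complexity) from one universal solution, for
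arbitrary st-tgds, arbitrary egds, and weakly acyclic target tgds, provided that
each recursive target tgd has one body atom. If two body atoms are allowed, the
problem becomes undecidable under \emph{every} semantics that meets the
requirements. So does the evaluation of conjunctive queries with one negated
atom, already for packed st-tgds. The two extreme semantics are far apart. For
weakly acyclic mappings without egds, recognizing solutions and evaluating a
negated atom take polynomial time under \XPWS, while under \GCWA{} they can be
PSPACE-complete and undecidable, respectively.
\end{abstract}

\section{Introduction}

In relational data exchange \cite{FKMP}, a schema mapping $M$ says how a source
database $S$ is to be represented over a target schema. The standard language
for this consists of source-to-target tuple generating dependencies (st-tgds),
equality generating dependencies (egds), and a weakly acyclic set of target tgds
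(t-tgds). A target database that satisfies the dependencies together with $S$ is
a \emph{solution}. One solution is materialized, and queries over the target
schema have to be answered from it.

For monotonic queries one returns the tuples that are answers in all solutions.
This works badly for queries with negation, because a solution may contain facts
that have nothing to do with the source. Closed world semantics, introduced into
data exchange by Libkin \cite{Libkin,HLS}, therefore admit only solutions whose
atoms are justified by the source and the dependencies. The most liberal
semantics of this kind is the \emph{possible worlds semantics} (\PWS)
\cite{Sakama,Chan}, which admits a solution if all its atoms can be derived by
applying the tgds. Derivability, however, depends on how the mapping is written.

\begin{exa}\label{ex:intro}
The sets
\begin{align*}
\Sigma_1&=\{\,P(x)\to E(x,x),\ \ E(x,y)\to E(x,x)\,\},\\
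\Sigma_2&=\{\,P(x)\to\exists z\,E(x,z),\ \ E(x,y)\to E(x,x)\,\}
\end{align*}
are logically equivalent. From the source $\{P(a)\}$, the solution
$\{E(a,a),E(a,b)\}$ can be derived with $\Sigma_2$, but not with $\Sigma_1$. Under
the \PWS, the query $\forall x\forall y\,(E(x,y)\to x=y)$ is thus certain for
$\Sigma_1$ and not for $\Sigma_2$.
\end{exa}

Hernich \cite{Hernich} asked for a closed world semantics with two further
properties. Logically equivalent mappings should give the same answers, and an
existential quantifier should be read inclusively, so that it may have several
witnesses. He rejected the \PWS{} for lack of the first property, and introduced
the \GCWA-semantics, which is built from minimal solutions. His main theorem says
that \GCWA-answers to universal queries can be computed in polynomial time if the
mapping consists of \emph{packed} st-tgds, in which any two head atoms share an
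existential variable. The theorem does not cover target constraints.

Other proposals cover fewer constraints or give up one of the properties.
Gottlob, Pichler, and Savenkov \cite{GPS} obtain independence of syntax by
normalizing the mapping, for st-tgds and egds. Onet's inference-based semantics
\cite{Onet} has tractable universal queries for st-tgds and a restricted class of
egds, but is not invariant. Under the supported semantics of Calautti, Greco,
Molinaro, and Trubitsyna \cite{CGMT}, first-order queries are coNP-complete for
weakly acyclic mappings. That semantics chooses one witness per tgd and frontier
tuple, so it is not inclusive.

This article asks what can be achieved by \emph{any} semantics that meets
Hernich's requirements. We call such a semantics \emph{admissible}
(Definition~\ref{def:adm}). It is easy to see that \GCWA{} admits the fewest
solutions among the admissible semantics. There is also one that admits the
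most, which we call \XPWS. Its answers are exactly the tuples that are certain
under all admissible semantics. Its definition refers to all mappings equivalent
to the given one, and does not suggest an algorithm.

Our first result removes this obstacle. Every weakly acyclic mapping has a
computable equivalent \emph{normal form} on which \XPWS{} equals the \PWS{}
(Theorem~\ref{thm:nf}). We deduce that, on weakly acyclic mappings, every
admissible semantics can simulate \XPWS{} with the help of auxiliary target
relations (Theorem~\ref{thm:sim}). In this sense no admissible semantics is
easier than \XPWS.

The main algorithmic result (Theorem~\ref{thm:main}) is that \XPWS-answers to
universal queries can be computed in polynomial time from a single universal
solution, for every \emph{simply recursive} mapping. These are the weakly acyclic
mappings whose recursive t-tgds have one body atom. There is no further
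condition on the st-tgds, the egds, or the non-recursive t-tgds. In particular,
keys and weakly acyclic foreign keys are covered. We complement this with a
second algorithm and with lower bounds that do not depend on the semantics
(Theorems~\ref{thm:neg} and~\ref{thm:all}). The outcome is the following table.
An entry PTIME means that every fixed mapping and query in the class has
polynomial data complexity under \XPWS. An entry ``undecidable'' means that some
fixed mapping and query in the class is undecidable under \emph{every} admissible
semantics.

\begin{center}
\begin{tabular}{l|ccc}
mappings $\backslash$ queries & negated $\mathrm{UCQ}^{\neq}$ & universal & existential\\
\hline
simply recursive, egds allowed & PTIME & PTIME & undecidable\\
weakly acyclic, no egds & PTIME & undecidable & undecidable\\
weakly acyclic, egds allowed & undecidable & undecidable & undecidable
\end{tabular}
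\end{center}

So in each of the nine cases, \XPWS{} is tractable unless no admissible semantics
is even decidable. The last column holds already for packed st-tgds and a
conjunctive query with one negated atom. For \GCWA, this strengthens both the
coNP-hardness of such queries and the undecidability of $\exists^*\forall$ queries
shown in \cite[Section~6.2]{Hernich}.

One cannot replace \XPWS{} by \GCWA{} in the table. For weakly acyclic mappings
without egds, we show that a single negated atom can be undecidable under \GCWA,
and that recognizing \GCWA-solutions can be PSPACE-complete in data complexity
(Theorem~\ref{thm:gcwa}). The price of using \XPWS{} is that it infers fewer
negative facts (Example~\ref{ex:diff}). We make no claim about the conjecture in
\cite{Hernich} that \GCWA{} itself is tractable for universal queries and all
st-tgds.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:adm} states the
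requirements. The normal form is constructed in Section~\ref{sec:nf}.
Section~\ref{sec:upper} contains the algorithms, and Section~\ref{sec:lower} the
lower bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Databases and Queries}

Values are \emph{constants} or \emph{nulls}, and there are infinitely many of
each. An \emph{instance} is a finite set of relational atoms over values. It is
\emph{ground} if it has no nulls. We write $\const(I)$ for the set of constants in
$I$, and $I|_\tau$ for the part of $I$ over a schema $\tau$. A \emph{homomorphism}
$h\colon I\to L$ is a map on values that fixes all constants and satisfies
$h(I)\subseteq L$. A \emph{retraction} of $I$ is an idempotent homomorphism
$I\to I$. We identify a conjunction of atoms with an instance by regarding its
variables as nulls. Minimality always refers to inclusion.

Queries are first-order formulas. As in \cite{Hernich}, when $q$ is evaluated on
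$I$, its variables range over the values of $I$ and the constants of $q$. A
\emph{conjunctive query} is an existentially quantified conjunction of relational
atoms, and a UCQ is a disjunction of conjunctive queries. In a
$\mathrm{UCQ}^{\neq}$ the disjuncts may also contain inequalities. We assume that
each variable of a disjunct occurs in one of its relational atoms. A query is
\emph{universal} if it has the form $\forall\bar y\,\beta$, and \emph{existential}
if it has the form $\exists\bar y\,\beta$, with $\beta$ quantifier-free. The
\emph{certain answers} to $q$ on a set $\CT$ of instances are the tuples in
$\bigcap_{T\in\CT}q(T)$.

\subsection{Data Exchange}

A \emph{tgd} is a sentence
$\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$, with the universal
quantifiers omitted. The \emph{body} $\varphi$ and the \emph{head} $\psi$ are
nonempty conjunctions of relational atoms, which may contain constants. The
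variables $\bar x$ common to both form the \emph{frontier}. The tgd is \emph{full}
if $\bar z$ is empty, and \emph{linear} if $\varphi$ is a single atom. An
\emph{egd} is a sentence $\varphi(\bar x)\to x_i=x_j$.

A \emph{(schema) mapping} is a triple $M=(\sigma,\tau,\Sigma)$ of disjoint schemas
$\sigma,\tau$ and a finite set $\Sigma$ of \emph{st-tgds} (body over $\sigma$, head
over $\tau$), \emph{t-tgds} (both over $\tau$), and egds over $\tau$. A
\emph{model} is an instance over $\sigma\cup\tau$ that satisfies $\Sigma$. Since
bodies are nonempty, an instance over $\tau$ is a model if and only if it
satisfies the t-tgds and egds. Mappings over the same schemas are
\emph{equivalent} if they have the same models.

A \emph{source instance} is a ground instance $S$ over $\sigma$. A \emph{solution}
for $S$ is an instance $T$ over $\tau$ such that $S\cup T$ is a model. It is
\emph{universal} if it has a homomorphism to every solution. A ground solution is
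\emph{minimal above} $U$ if it is minimal among the ground solutions containing
$U$. All complexity bounds concern data complexity: the mapping and the query are
fixed.

\subsection{The Chase}

The \emph{position graph} of $\Sigma$ has the argument positions of the relations
as vertices. For each tgd and each body position holding a frontier variable $x$,
it has an edge to every head position holding $x$, and a \emph{special} edge to
every head position holding an existential variable. The mapping is \emph{weakly
acyclic} if no cycle contains a special edge.

The \emph{chase} repairs violations of $\Sigma$ one at a time. For a tgd it adds
the head, with new nulls for $\bar z$. For an egd it identifies two values, and
it fails if both are constants. When identifying values, we keep the constant if
there is one, and otherwise a null that is at least as old as the other.

\begin{lem}[{\cite[Section~3]{FKMP}}]\label{lem:chase}
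For a fixed weakly acyclic mapping, the chase of an instance $I$ stops in
polynomial time. If it fails, $I$ has no homomorphism to a model. Otherwise it
yields a model $C$ and a homomorphism $\eta\colon I\to C$, which records the
identifications, such that every homomorphism from $I$ to a model $L$ equals
$g\circ\eta$ for some homomorphism $g\colon C\to L$.
\end{lem}

Constants in $\Sigma$ do not affect the proof, as they can be counted among the
initial values. We will also use the way in which $g$ is obtained, namely by
induction along the chase. Two values identified by an egd already have the same
image in $L$. When a tgd is applied, the image of its body has a witness for
$\bar z$ in $L$, and the new nulls may be sent to \emph{any} such witness.

\section{Review of the Requirements on a Semantics}\label{sec:adm}

Let $\Gamma$ be a set of dependencies. A \emph{$\Gamma$-step} in an instance $L$ is
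a pair $(\theta,h)$, where $\theta\in\Gamma$ is a tgd with body $\varphi$ and head
$\psi$, and $h\colon\varphi\cup\psi\to L$ is a homomorphism. Its \emph{premises} are
the atoms of $h(\varphi)$, and its \emph{conclusions} are those of $h(\psi)$. For
$I\subseteq L$, let $\der_\Gamma(I,L)$ be the least subinstance of $L$ that
contains $I$, and contains the conclusions of a $\Gamma$-step in $L$ whenever it
contains the premises. Its atoms are said to be \emph{derivable} from $I$.

\begin{lem}\label{lem:der}
Let $I\subseteq L$ and $D=\der_\Gamma(I,L)$.
\begin{enumerate}[\upshape(1)]
\item We have $D=\der_\Gamma(I,D)$. If $L$ satisfies $\Gamma$, then so does $D$.
\item If $h\colon L\to L'$ is a homomorphism, then
$h(D)\subseteq\der_\Gamma(h(I),L')$.
\item If $L$ is minimal among the instances that contain $I$ and satisfy $\Gamma$,
then $D=L$.
\end{enumerate}
\end{lem}

\begin{proof}
The steps that generate $D$ are steps in $D$. If $L$ satisfies $\Gamma$, then a
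match of a tgd body in $D$ extends to a step in $L$, whose conclusions lie in $D$.
Egds are inherited by subinstances. This proves (1), and (3) follows. For (2),
note that homomorphisms map steps to steps.
\end{proof}

A \emph{\PWS-solution} for $S$ under $M$ is a ground solution $T$ with
$S\cup T=\der_\Sigma(S,S\cup T)$. We write $\PWS(M,S)$ for the set of these
solutions. For st-tgds this is the definition in \cite[Section~4.3]{Hernich}.

A \emph{semantics} \Sem{} assigns a set $\Sem(M,S)$ of ground solutions to every
mapping $M$, weakly acyclic or not, and every source instance $S$. The
\emph{\Sem-answers} to a query are its certain answers on $\Sem(M,S)$.

\begin{defi}[admissible semantics]\label{def:adm}
A semantics \Sem{} is \emph{admissible} if the following hold for all $M$ and $S$.
\begin{enumerate}
\item[(A1)] \emph{Invariance.} If $M'$ is equivalent to $M$, then
$\Sem(M',S)=\Sem(M,S)$.
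\item[(A2)] \emph{Inclusiveness.} If $T_1,\dots,T_n\in\Sem(M,S)$, where $n\ge0$, then
every ground solution that is minimal above $T_1\cup\dots\cup T_n$ belongs to
$\Sem(M,S)$.
\item[(A3)] \emph{Closed world.} $\Sem(M,S)\subseteq\PWS(M,S)$.
\end{enumerate}
\end{defi}

Condition (A3) is Libkin's demand that every atom be justified. Condition (A2) is
the closure operation by which \cite[Section~5]{Hernich} expresses the inclusive
reading. For $n=0$ it says that all minimal ground solutions are possible. For
$n\ge2$ it says that several possibilities may hold together, along with whatever
they force. The \GCWA-solutions are obtained in \cite{Hernich} by iterating this
operation. That is, $\GCWA(M,S)$ is the least set with the closure property (A2).
In order-theoretic terms this is a closure under minimal upper bounds, as in
Plotkin's work on domains \cite{Plotkin}.

\begin{defi}[\XPWS-solution]
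$\XPWS(M,S)$ is the intersection of the sets $\PWS(M',S)$ over all mappings $M'$
equivalent to $M$.
\end{defi}

\begin{prop}\label{prop:interval}
\GCWA{} and \XPWS{} are admissible, and every admissible semantics satisfies
$\GCWA(M,S)\subseteq\Sem(M,S)\subseteq\XPWS(M,S)$.
\end{prop}

\begin{proof}
The \PWS{} satisfies (A2). Indeed, if $T$ is minimal above a union $U$ of
\PWS-solutions, then $\der_\Sigma(S,S\cup T)$ is a model containing $S\cup U$, so it
equals $S\cup T$. Hence \GCWA{} satisfies (A3). Equivalent mappings have the same
solutions, so \GCWA{} satisfies (A1), and (A2) passes to the intersection that
defines \XPWS. The remaining assertions follow directly from the definitions.
\end{proof}

On monotonic queries, \GCWA{} gives the usual open world answers
\cite[Section~6.1]{Hernich}. Hence so does every admissible semantics. We record
three properties of \GCWA{} for later use.

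\begin{lem}\label{lem:gcwa}
Fix $M$ and $S$.
\begin{enumerate}[\upshape(1)]
\item Every ground solution contains a greatest \GCWA-solution.
\item A ground solution $T$ is a \GCWA-solution if and only if it is minimal above
the union of the \GCWA-solutions properly contained in $T$.
\item Let $f$ be an inclusion-preserving map from ground solutions to ground
solutions with $f(T)\subseteq T$ for all $T$. Then $f$ fixes every \GCWA-solution.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), choose inside the given solution one that is minimal above the union of
all \GCWA-solutions it contains. In (2), ``if'' is (A2). Conversely, when $T$ is
first generated, it is minimal above a union of \GCWA-solutions other than $T$. It
is then also minimal above every larger subinstance of $T$. For (3), let $T$ be
minimal above a union $U$ of fixed points of $f$. Then
$U\subseteq f(T)\subseteq T$, so $f(T)=T$. Thus the fixed points are closed under
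(A2).
\end{proof}

\section{The \XPWS-Semantics}\label{sec:nf}

\subsection{A Normal Form}

Let $M=(\sigma,\tau,\Sigma)$ be weakly acyclic. We show that one of the mappings
equivalent to $M$ derives no more than any of the others. It is obtained by
replacing each head with the core of the chased body. Chasing bodies and reducing
heads to cores are also ingredients of the normalization of st-tgds and egds in
\cite{GPS}, and cores of universal models go back to \cite{FKP,DNR}. We do not
need the resulting dependencies to be unique. What matters is their set of
derivable atoms.

Let $\theta\in\Sigma$ be the tgd
$\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$, and chase $\varphi$
with $\Sigma$. If the chase fails, put $\theta^*=\theta$. Such a tgd has no step in
any model, and we ignore it from now on. Otherwise let $\eta\colon\varphi\to C$ be
the result. By our convention on identifications, $\eta$ maps each variable of
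$\varphi$ to a constant or to a variable of $\varphi$, and it fixes the variables of
$\varphi$ that occur in $C$. Among the retractions of $C$ that fix the values of
$\eta(\varphi)$, choose one, say $r$, for which $K=r(C)$ has the fewest atoms.

\begin{lem}\label{lem:K}
$K$ is minimal among the models containing $\eta(\varphi)$.
\end{lem}

\begin{proof}
A match of a tgd body in $K$ has a witness in $C$, which $r$ maps into $K$ without
moving the match. Egds are inherited from $C$. So $K$ is a model. Suppose that
$K'$ is a model with $\eta(\varphi)\subseteq K'\subsetneq K$. Lemma~\ref{lem:chase}
gives $g\colon C\to K'$ with $g\circ\eta=\eta$. Some positive power of $g$ is a
retraction of $C$, and it contradicts the choice of $r$.
\end{proof}

Choose $\bar u$ with $\psi(\eta(\bar x),\bar u)\subseteq K$. Let $\bar w$ list the
nulls of $K$ that are not variables of $\varphi$, and define
\[
\theta^*\ =\ \varphi(\bar x,\bar y)\to
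\exists\bar w\,\Bigl(\psi(\bar x,\bar u)\wedge\bigwedge K|_\tau\Bigr).
\]
Let $\Sigma^*$ consist of the tgds $\theta^*$ and the egds of $\Sigma$. We call
$M^*=(\sigma,\tau,\Sigma^*)$ the \emph{normal form} of $M$. We will never chase
with $\Sigma^*$, so we do not need it to be weakly acyclic.

\begin{lem}\label{lem:nf}
Let $L$ be a model of $M$.
\begin{enumerate}[\upshape(1)]
\item For each homomorphism $g\colon K\to L$ there is a $\theta^*$-step in $L$ with
premises $g(\eta(\varphi))$ and conclusions $g(K|_\tau)$. Every $\theta^*$-step in
$L$ has this form.
\item $M^*$ is equivalent to $M$.
\item If $(\sigma,\tau,\Sigma')$ is equivalent to $M$ and $I\subseteq L$, then
$\der_{\Sigma^*}(I,L)\subseteq\der_{\Sigma'}(I,L)$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Ad (1).} Given $g$, use $g\circ\eta$ on the variables of $\varphi$, and $g$ on
$\bar w$. This is a step of the stated form, because
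$\psi(\eta(\bar x),\bar u)\subseteq K$. Conversely, let $(\theta^*,h)$ be a step. The
restriction of $h$ to $\varphi$ factors through the idempotent map $\eta$, so
$h(\eta(v))=h(v)$ for all variables $v$ of $\varphi$. The source atoms of $K$ all lie
in $\eta(\varphi)$. Hence $h$ restricts to a homomorphism $g\colon K\to L$ as
required.

\proofpart{Ad (2)} Clearly $\theta^*$ implies $\theta$. Conversely, a match of
$\varphi$ in a model of $M$ has the form $g\circ\eta$, with $g$ defined on
$C\supseteq K$. By (1) it extends to a $\theta^*$-step.

\proofpart{Ad (3)} The sets $\Sigma$ and $\Sigma'$ have the same models. Therefore
Lemmas~\ref{lem:K} and~\ref{lem:der}(3) give
$K=\der_{\Sigma'}(\eta(\varphi),K)$. By Lemma~\ref{lem:der}(2), every
$g\colon K\to L$ satisfies $g(K)\subseteq\der_{\Sigma'}(g(\eta(\varphi)),L)$. In view
of (1), this shows that $\der_{\Sigma'}(I,L)$ is closed under $\Sigma^*$-steps.
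\end{proof}

\begin{thm}\label{thm:nf}
Given a weakly acyclic mapping $M$, one can compute an equivalent mapping $M^*$
such that $\XPWS(M,S)=\PWS(M^*,S)$ for all $S$. For fixed $M$, it can be decided in
time polynomial in $S$ and $T$ whether $T\in\XPWS(M,S)$.
\end{thm}

\begin{proof}
The inclusion ``$\subseteq$'' follows from Lemma~\ref{lem:nf}(2), and
``$\supseteq$'' from Lemma~\ref{lem:nf}(3). Since $\Sigma^*$ is fixed, there are
only polynomially many steps in $S\cup T$.
\end{proof}

\begin{exa}\label{ex:diff}
For $\Sigma_2$ in Example~\ref{ex:intro}, the chase of $P(x)$ is
$\{P(x),E(x,z),E(x,x)\}$, which retracts to $\{P(x),E(x,x)\}$. The st-tgd becomes
$P(x)\to E(x,x)$, and $\{E(a,a)\}$ is the only \XPWS-solution for $\{P(a)\}$.

The mapping with the st-tgds $R(x,y)\to E(x,y)$ and $P(x)\to\exists z\,E(x,z)$ is its
own normal form. For the source $\{R(a,b),P(a)\}$, the only \GCWA-solution is
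$\{E(a,b)\}$. Under \XPWS, the second tgd may contribute further atoms $E(a,c)$.
Onet \cite[Example~3]{Onet} argues that the latter behavior is the expected one.
\end{exa}

\subsection{Simulation by Other Admissible Semantics}

Call a mapping \emph{tagged} if the head of each non-full tgd $\theta$ contains an
atom $W_\theta(\bar x,\bar z)$ that lists its frontier and its existential
variables, where $W_\theta$ occurs nowhere else in the mapping. Atoms over
$W_\theta$ are \emph{tags}. Adding such atoms is a familiar device in the study of
the chase. On tagged mappings the requirements leave no freedom.

\begin{lem}\label{lem:tag}
If $M$ is tagged, then $\Sem(M,S)=\PWS(M,S)$ for every admissible \Sem{} and every
$S$.
\end{lem}

\begin{proof}
Let $T\in\PWS(M,S)$, and let $G$ be the greatest \GCWA-solution in $T$. By
Proposition~\ref{prop:interval} it suffices to show $G=T$. Suppose otherwise. Then
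some step $(\theta,h)$ in $S\cup T$ has its premises in $S\cup G$ and a conclusion
outside $G$. Since $G$ is a solution, $\theta$ is not full. Write $\varphi_\rho$ and
$\psi_\rho$ for the body and head of a tgd $\rho$, and put $\bar a=h(\bar x)$ and
$\bar c=h(\bar z)$.

Call an instance $I$ \emph{active} if
$S\cup I\models\exists\bar y\,\varphi_\theta(\bar a,\bar y)$. Then $G$ is active. Let
$G'\subseteq G$ be a minimal active \GCWA-solution, and let $U$ be the union of the
\GCWA-solutions properly contained in $G'$. These are inactive \PWS-solutions, and
in a \PWS-solution each tag comes from a step. Hence $U$ contains no tag
$W_\theta(\bar a,\cdot)$. Moreover, if $U$ contains a tag $W_\rho(\bar b,\bar d)$, it
contains all of $\psi_\rho(\bar b,\bar d)$.

A \emph{selection} $s$ picks a witness $s(\rho,\bar b)$ for each non-full tgd $\rho$
and each $\bar b$ with $T\models\exists\bar z\,\psi_\rho(\bar b,\bar z)$. It must pick
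a witness that works in $U$ if there is one. Let $U_s$ be the least superset of $U$
that, together with $S$, is closed under the full tgds and under applying the
other tgds with the selected witnesses. Then $U_s$ is a solution contained in $T$.

We claim that $U_s$ is minimal above $U$. Let $I$ be a solution with
$U\subseteq I\subseteq U_s$, and let the body of a non-full tgd $\rho$ hold in
$S\cup I$ with frontier values $\bar b$. If $U$ has a tag $W_\rho(\bar b,\cdot)$,
then the selected head lies in $U$. Otherwise the selected tag is the only tag
$W_\rho(\bar b,\cdot)$ in $U_s$, so $I$ must use the selected witness. In both cases
$I$ contains the selected head. Hence $I=U_s$. By (A2), it follows that
$U_s\subseteq G$ for every selection $s$.

Choose $s$ so that it picks a witness in $G'$ whenever there is one. Then
$U_s\subseteq G'$, and so $U_s=G'$ by Lemma~\ref{lem:gcwa}(2). Let $s'$ agree with
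$s$ except that $s'(\theta,\bar a)=\bar c$. This is a selection, since $U$ has no
tag $W_\theta(\bar a,\cdot)$. If $U_{s'}$ were inactive, it would also be closed with
respect to $s$, and would contain the active instance $G'$. So $U_{s'}$ is active,
and $\psi_\theta(\bar a,\bar c)\subseteq U_{s'}\subseteq G$. This contradicts the
choice of $h$.
\end{proof}

\begin{thm}\label{thm:sim}
Given a weakly acyclic mapping $M=(\sigma,\tau,\Sigma)$, one can compute a weakly
acyclic mapping $M^\circ=(\sigma,\tau^\circ,\Sigma^\circ)$ with
$\tau\subseteq\tau^\circ$ such that, for every admissible \Sem{} and every $S$,
\[
\{\,T|_\tau \mid T\in\Sem(M^\circ,S)\,\}\ =\ \XPWS(M,S).
\]
If $M$ has no egds, then neither has $M^\circ$.
\end{thm}

\begin{proof}
The schema $\tau^\circ$ consists of $\tau$, a primed copy of $\tau$, a copy of
$\sigma$, and tag relations. The set $\Sigma^\circ$ consists of:
\begin{enumerate}[(i)]
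\item the dependencies of $\Sigma$, with all target relations primed and tags added;
\item full st-tgds that copy the source;
\item for each tgd $\varphi\to\exists\bar w\,\kappa$ of $\Sigma^*$, the full t-tgd
$\varphi\wedge\kappa'\to\kappa$. Here $\kappa'$ is the primed version of $\kappa$, and
source relations in $\varphi$ are replaced by their copies.
\end{enumerate}
In the position graph, no edge leaves a tag position, and the edges leaving
positions of $\tau$ are non-special and stay within $\tau$. The copy of $\sigma$
lies on no cycle. Hence $M^\circ$ is weakly acyclic. It is tagged, so by
Lemma~\ref{lem:tag} we may replace \Sem{} by the \PWS.

Let $T\in\PWS(M^\circ,S)$, and let $L$ be its primed part with the primes removed.
Then $L$ is a solution for $S$ under $M$, and the copy of the source in $T$ is
exact. The atoms of $T|_\tau$ are precisely those generated by (iii), so
$S\cup T|_\tau=\der_{\Sigma^*}(S,S\cup L)$. By Lemma~\ref{lem:der}(1) and
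Theorem~\ref{thm:nf}, $T|_\tau\in\XPWS(M,S)$.

Conversely, let $L\in\XPWS(M,S)$. Let $T$ consist of $L$, its primed copy, the copy
of $S$, and the tags of all steps of non-full tgds of $\Sigma$ in $S\cup L$. This is
a solution under $M^\circ$. Its primed atoms and tags are derivable because
$L\in\PWS(M,S)$. Its atoms over $\tau$ are then derivable because
$L\in\PWS(M^*,S)$.
\end{proof}

\section{Data Complexity under the \XPWS-Semantics}\label{sec:upper}

Throughout this section, $M$ is a fixed weakly acyclic mapping, and $\der$ stands
for $\der_{\Sigma^*}$. As in \cite{Hernich}, the work is divided between two
algorithms. The first computes a solution without knowing the query. The second
answers the query without access to the source.

\subsection{Which Solution to Materialize}

For instances $J,T$ over $\tau$, let $\im(J,T)$ be the union of the images of all
homomorphisms $J\to T$. For a universal solution $J$, let $\CT(J)$ be the set of
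ground models $T$ over $\tau$ such that $J$ has a homomorphism to $T$ and
$T=\der(\im(J,T),T)$. Note that a model over $\tau$ is a solution if and only if
$J$ has a homomorphism to it. By Lemma~\ref{lem:der}(1),
\begin{equation}\label{eq:trim}
\der(\im(J,L),L)\in\CT(J)\qquad\text{for every ground solution $L$.}
\end{equation}

\begin{prop}\label{prop:J}
Given $S$, one can in polynomial time either determine that there is no solution,
or compute a universal solution $J_S$ with $\XPWS(M,S)=\CT(J_S)$.
\end{prop}

\begin{proof}
For each st-tgd of $\Sigma^*$ and each match of its body in $S$, take a copy of the
head with new nulls. Let $J_0$ be the union of these copies. A model over $\tau$ is
a solution if and only if $J_0$ has a homomorphism to it. Chase $J_0$ with $\Sigma$.
If this fails, there is no solution. Otherwise let $\eta\colon J_0\to C$ be the
result, and put $J_S=\der(\eta(J_0),C)$. This is a solution by
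Lemma~\ref{lem:der}(1), and it is universal because $C$ is.

Let $T$ be a ground solution, and let $I$ be the set of conclusions of the steps of
st-tgds of $\Sigma^*$ in $S\cup T$. Each such step extends to a homomorphism
$J_0\to T$, which factors through $\eta$. Thus $I\subseteq\im(J_S,T)$. Conversely,
every $h\colon J_S\to T$ satisfies $h(\eta(J_0))\subseteq I$, and hence
$h(J_S)\subseteq\der(I,T)$ by Lemma~\ref{lem:der}. So $I$ and $\im(J_S,T)$ derive the
same atoms of $T$. Now apply Theorem~\ref{thm:nf}.
\end{proof}

It remains to compute the certain answers to a query $q$ on $\CT(J)$, given a
universal solution $J$. Replacing the nulls of $J$ by distinct new constants, in any
way, gives a member of $\CT(J)$. So only the polynomially many tuples $\bar t$ over
$\const(J)\cup\const(q)$ can be answers. All constants of $J$ occur in every member
of $\CT(J)$. Hence such a tuple fails to be an answer if and only if some
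$T\in\CT(J)$ satisfies $\neg q(\bar t)$.

\subsection{Negated Unions of Conjunctive Queries}

\begin{thm}\label{thm:neg}
Let $M$ be weakly acyclic and without egds, and let $q=\neg p$ for a
$\mathrm{UCQ}^{\neq}$ $p$. Given a universal solution $J$, the certain answers to $q$
on $\CT(J)$ can be computed in polynomial time. In particular, the \XPWS-answers can
be computed in polynomial time from $J_S$.
\end{thm}

\begin{proof}
Let $D_0$ be the set of constants of $J$, $\Sigma$ and $q$. Obtain $D$ by adding $k$
new constants, where $k\ge1$ bounds the number of variables of $p$. As there are no
egds, the set $F$ of all $\tau$-atoms over $D$ is a solution. By \eqref{eq:trim},
$T_D=\der(\im(J,F),F)$ belongs to $\CT(J)$. The set $\im(J,F)$ consists of all
instantiations over $D$ of single atoms of $J$, so $T_D$ can be computed in
polynomial time.

Suppose that $T\in\CT(J)$ satisfies $p(\bar t)$. Choose a map $\pi$ from the
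constants to $D$ that fixes $D_0$ and is injective on $D_0$ together with the values
of a match of $p(\bar t)$. It sends homomorphic images of $J$ to such images, and
steps to steps. Hence $\pi(T)\subseteq T_D$, and $T_D$ satisfies $p(\bar t)$. It
therefore suffices to evaluate $p$ on $T_D$.
\end{proof}

\subsection{Universal Queries}

The \emph{relation graph} of $M$ has vertex set $\tau$, and for each t-tgd an edge
from every body relation to every head relation. A t-tgd is \emph{recursive} if one
of its body relations and one of its head relations lie in the same strongly
connected component.

\begin{defi}[simply recursive mapping]
A mapping is \emph{simply recursive} if it is weakly acyclic and all its recursive
t-tgds are linear.
\end{defi}

The algorithm handles more than universal queries. An \emph{extended universal
query} has the form $\forall\bar y\,\beta(\bar x,\bar y)$, where $\beta$ is a Boolean
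combination of equalities and conjunctive queries. This class contains the
universal queries, the UCQs, and the Boolean queries that ask whether a given tgd
holds in the target.

\begin{thm}\label{thm:main}
Let $M$ be simply recursive, and let $q$ be an extended universal query. Given a
universal solution $J$, the certain answers to $q$ on $\CT(J)$ can be computed in
polynomial time. In particular, the \XPWS-answers can be computed in polynomial time
from $J_S$.
\end{thm}

\subsubsection{Short Derivations}

The members of $\CT(J)$ can be arbitrarily large, since a tgd may be applied to the
same premises with any number of witnesses. Nevertheless each single atom has a
short derivation. The difficulty in proving this is that derivations use $\Sigma^*$,
while our hypotheses concern $\Sigma$.

\begin{lem}\label{lem:short}
If $M$ is simply recursive, there is a constant $c$ with the following property. For
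every model $T$ over $\tau$ and every $I\subseteq T$, each atom of $\der(I,T)$ can be
derived from $I$ by at most $c$ $\Sigma^*$-steps in $T$.
\end{lem}

\begin{proof}
Number the strongly connected components of the relation graph $1,2,\dots$ in
topological order. The \emph{level} of an atom is the number of the component of its
relation. In a t-tgd of $\Sigma$, every head level is at least every body level. If
the tgd is not linear, the inequalities are strict.

For atoms $A,A'\in T$ of the same level, write $A\Rightarrow A'$ if $A'$ is a
conclusion of a step in $T$ of a linear t-tgd of $\Sigma^*$ with premise $A$. In the
first two parts of the proof we find a constant $e$ such that every
$\Rightarrow$-path can be replaced by one of length at most $e$ with the same ends.

\proofpart{Part 1: Describing $\Rightarrow$ in terms of $\Sigma$}
Let $\theta\in\Sigma$ be a linear t-tgd whose body $B$ has level $\ell$, and let
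$C,\eta,r,K$ be as in the construction of $\theta^*$. All atoms in the chase of $B$
have level at least $\ell$. So an atom of level $\ell$ can only be created by a linear
tgd, applied to an atom of level $\ell$. Let $a\in K$ have level $\ell$, with
$a\ne\eta(B)$. Tracing $a$ backwards through the chase, we obtain a nonempty word
\[
w(\theta,a)=(\rho_1,H_1)\cdots(\rho_m,H_m),
\]
where $\rho_i\in\Sigma$ is linear and $H_i$ is an atom of its head. Up to the
identifications made by egds, the chase applies $\rho_1$ to $B$, later applies
$\rho_{i+1}$ to the atom created from $H_i$, and creates $a$ from $H_m$. Fix one such
word, and the corresponding $m$ chase steps, for each pair $(\theta,a)$.

A \emph{run} of $w(\theta,a)$ is a sequence of steps $(\rho_1,h_1),\dots,(\rho_m,h_m)$
in $T$ such that the first premise is a homomorphic image of $B$, and $h_i(H_i)$ is
the premise of step $i+1$ for $i<m$. The run \emph{leads} from its first premise to
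$h_m(H_m)$. We claim that, for $A\neq A'$, we have $A\Rightarrow A'$ if and only if a
run of one of these words leads from $A$ to $A'$.

If $A\Rightarrow A'$, Lemma~\ref{lem:nf}(1) gives $\theta$, $a$ and $g\colon K\to T$
with $g(\eta(B))=A$ and $g(a)=A'$. After all identifications, the $m$ chase steps are
steps in $C$. Their image under $g\circ r$ is a run from $A$ to $A'$, because $r$ fixes
$\eta(B)$ and $a$.

Conversely, consider a run from $A$ to $A'$. Starting from the homomorphism that maps
$B$ to $A$, construct $g\colon C\to T$ along the chase, as described after
Lemma~\ref{lem:chase}. At the $i$-th of the fixed chase steps, use the witness given
by $h_i$. This is allowed: by induction the premise of that chase step is mapped to
the premise of $(\rho_i,h_i)$, and this single atom determines the values of all body
variables. We obtain $g(\eta(B))=A$ and $g(a)=A'$. Restricting $g$ to $K$ and applying
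Lemma~\ref{lem:nf}(1) gives $A\Rightarrow A'$.

\proofpart{Part 2: Shortening paths}
Suppose that there is a $\Rightarrow$-path from $A$ to $A'$. Among the concatenations
of runs that lead from $A$ to $A'$, take one with the fewest steps. Give the $i$-th
step of a run of $w(\theta,a)$ the \emph{label} $(\theta,a,i)$. The number $\lambda$
of possible labels depends only on $M$.

Two steps with the same label have different tuples of frontier values. Otherwise
we could combine the body assignment of the earlier step with the witness of the
later one. The result is a step with the premise of the former and the conclusions
of the latter. It can replace both steps and everything between them. Since the
labels agree, this gives a shorter concatenation of runs.

The \emph{rank} of a position is the largest number of special edges on a path ending
in it in the position graph of $\Sigma$. It is finite by weak acyclicity, and it does
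not decrease along edges. The rank of a tgd $\rho$ is the largest rank of a body
position holding a frontier variable, or $-1$ if the frontier is empty. Every head
position holding an existential variable of $\rho$ has a rank larger than that of
$\rho$.

Consider any segment of consecutive steps. Among the labels in it, choose one whose
tgd $\rho_i$ has least rank, say $k$. Take a frontier value of a step with this label,
and trace it backwards through the segment. It starts at a premise position of rank
at most $k$. In the head atom of the preceding step, this position holds a constant,
a frontier variable, or an existential variable. The last case is impossible, since
the preceding tgd would have rank less than $k$. In the second case we continue at a
body position of that variable, whose rank is again at most $k$. So the value is a
constant of $\Sigma$ or occurs in the first premise of the segment.

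The chosen label therefore occurs at most $b$ times in the segment, where $b$ depends
only on $M$. Its occurrences split the segment into at most $b+1$ segments with fewer
labels. By induction, a segment with at most $j$ labels has at most $(b+1)^j-1$
steps. By Part~1 we may take $e=(b+1)^\lambda$.

\proofpart{Part 3: Separating the levels}
Let $D=\der(I,T)$, and fix a level $\ell$. Write $D_{<\ell}$ and $D_{>\ell}$ for the
sets of atoms of $D$ of smaller and larger level. Let $\Gamma$ consist of those t-tgds
of $\Sigma^*$ whose body either has only atoms of level less than $\ell$, or is a
single atom of level $\ell$. Put
\[
E=\der_\Gamma(I\cup D_{<\ell},\,T)\ \subseteq\ D.
\]
We show that $E\cup D_{>\ell}$ is closed under all $\Sigma^*$-steps in $T$, and hence
equals $D$.

Let such a step be given by $g\colon K\to T$ as in Lemma~\ref{lem:nf}(1), with
$g(\eta(\varphi))\subseteq E\cup D_{>\ell}$. Then $K$ is an instance over $\tau$, and
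$g(K)\subseteq D$. Let $K'$ be the set of atoms of $K$ that $g$ maps into
$E\cup D_{>\ell}$. We check that $K'$ is a model. It inherits the egds from $K$, so
consider a match in $K'$ of the body of a t-tgd $\rho\in\Sigma$.

If $\rho^*\in\Gamma$, extend the match to a $\rho^*$-step in the model $K$. Its image
under $g$ has premises of level at most $\ell$, which therefore lie in $E$. So its
conclusions lie in $E$ as well, and $K'$ contains a witness for $\rho$. If
$\rho^*\notin\Gamma$, then either $\rho$ is linear with a body of level larger than
$\ell$, or it is not linear and has a body atom of level at least $\ell$. In both cases
all head atoms of $\rho$ have level larger than $\ell$, so every witness in $K$ lies
in $K'$. Thus $K'$ is a model containing $\eta(\varphi)$. Lemma~\ref{lem:K} gives
$K'=K$, as required.

It follows that every atom $A\in D$ of level $\ell$ lies in $E$. By the definition of
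$\Gamma$, there is a $\Rightarrow$-path to $A$ from an atom that either belongs to $I$
or is a conclusion of a step with all premises in $D_{<\ell}$. By Part~2 we may assume
that the path has length at most $e$. Let $d$ bound the number of atoms in a body. By
induction on $\ell$, the atom $A$ has a derivation with at most $c_\ell$ steps, where
$c_0=0$ and $c_\ell=e+1+d\,c_{\ell-1}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

Bring $\neg\beta$ into disjunctive normal form, and pull out the quantifiers of the
unnegated conjunctive queries. This writes $\neg q$ as a disjunction of formulas
\[
\exists\bar u\,\bigl(\alpha(\bar x,\bar u)\wedge\varepsilon(\bar x,\bar u)\wedge
\neg p(\bar x,\bar u)\bigr),
\]
where $\alpha$ is a conjunction of relational atoms, $\varepsilon$ is a conjunction of
equalities and inequalities, and $p$ is a UCQ. We may assume that every variable of
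$\bar u$ occurs in $\alpha$ or is equated by $\varepsilon$ with a constant of $q$. To
achieve this, distinguish cases according to the constant of $q$, or the position of
a relation, that supplies its value. We treat the disjuncts separately. Given
$\bar t$, we must then decide whether there are constants $\bar b$ and an instance
$T\in\CT(J)$ such that
\begin{equation}\label{eq:goal}
\varepsilon(\bar t,\bar b)\text{ holds},\qquad
\alpha(\bar t,\bar b)\subseteq T,\qquad T\not\models p(\bar t,\bar b).
\end{equation}

A \emph{certificate} consists of:
\begin{enumerate}[(i)]
\item constants $\bar b$ satisfying $\varepsilon(\bar t,\bar b)$;
\item atoms $a_1,\dots,a_m$ of $J$, and for each $i$ an assignment $v_i$ of constants
to the nulls of $a_i$;
\item a sequence of ground instantiations of t-tgds of $\Sigma^*$, in which each
premise is one of the atoms $v_i(a_i)$ or an earlier conclusion.
\end{enumerate}
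We require that the set $X$ of all atoms $v_i(a_i)$ and all conclusions contains
$\alpha(\bar t,\bar b)$. Let $J_i$ be obtained from $J$ by applying $v_i$ to the nulls
of $a_i$ and replacing the other nulls by new ones. The certificate \emph{succeeds} if
the chase of
\[
Y=J\cup J_1\cup\dots\cup J_m\cup X
\]
with $\Sigma$ does not fail, and its result $C$ does not satisfy $p(\bar t,\bar b)$.

Suppose that \eqref{eq:goal} holds. Apply Lemma~\ref{lem:short} with $I=\im(J,T)$ to
each atom of $\alpha(\bar t,\bar b)$. This yields a certificate with $X\subseteq T$, in
which $m$ and the length of the sequence are bounded by a constant depending only on
$M$ and $q$, and in which each $v_i$ extends to a homomorphism $J\to T$. The instances
$J,J_1,\dots,J_m$ share no nulls, so $Y$ has a homomorphism to $T$. By
Lemma~\ref{lem:chase}, the chase does not fail, and $C$ has a homomorphism to $T$. As
UCQs are preserved under homomorphisms, the certificate succeeds.

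Conversely, suppose that a certificate succeeds. Replace the nulls of $C$ by distinct
new constants. The result $L$ is a ground solution that contains $X$ and does not
satisfy $p(\bar t,\bar b)$. The homomorphisms $J\to J_i\to L$ show that
$v_i(a_i)\in\im(J,L)$. Hence $T=\der(\im(J,L),L)$ contains $X$. It belongs to $\CT(J)$
by \eqref{eq:trim}, and since $T\subseteq L$, it satisfies \eqref{eq:goal}.

A certificate of bounded size mentions a bounded number of constants. Success is
unaffected by a permutation of the constants that fixes those of $J$, $\Sigma$ and
$q$. So only polynomially many certificates have to be tried, and each is tested in
polynomial time by Lemma~\ref{lem:chase}. \qed

\subsubsection{Two Consequences}

The conclusion of \cite{Hernich} suggests excluding unwanted tuples by explicit
constraints, and notes that the mapping then has to be specified completely. For
simply recursive mappings, \XPWS{} supplies such a specification.

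\begin{cor}
For every simply recursive mapping $M$ there is a first-order sentence that holds in
a ground instance $S\cup T$ if and only if $T\in\XPWS(M,S)$.
\end{cor}

\begin{proof}
Apply Lemma~\ref{lem:short} to the set $I$ of conclusions of the steps of st-tgds of
$\Sigma^*$. It shows that a ground solution belongs to $\PWS(M^*,S)$ if and only if
each of its atoms is derivable from $S$ in a bounded number of steps. This is a
first-order condition.
\end{proof}

The algorithm of \cite{Hernich} takes as input the core $\Core(M,S)$ of the universal
solutions. This is a universal solution without a homomorphism to a proper
subinstance \cite{FKP}. Our algorithms can use the same input, under a semantics that
lies between \GCWA{} and \XPWS.

\begin{cor}
There is an admissible semantics under which, for the mappings and queries of
Theorems~\ref{thm:neg} and~\ref{thm:main}, the answers can be computed in polynomial
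time from $\Core(M,S)$.
\end{cor}

\begin{proof}
For weakly acyclic $M$, put $\Sem(M,S)=\CT(\Core(M,S))$, or $\emptyset$ if there is no
solution. Two equivalent weakly acyclic mappings have isomorphic cores, and by
Lemma~\ref{lem:nf}(3) their normal forms derive the same atoms in every model. So they
receive the same set. Assign this set to all mappings equivalent to $M$, and use
\GCWA{} for the mappings that are not equivalent to a weakly acyclic one. Then (A1)
holds.

Let $J=\Core(M,S)$. If $T$ is minimal above a union of members of $\CT(J)$, then
$\der(\im(J,T),T)$ is a solution containing this union, so it equals $T$. This proves
(A2). For (A3), let $\Sigma'$ be equivalent to $\Sigma$. No proper subinstance of $J$ is
a solution, so $J$ is $\Sigma'$-derivable from $S$ by Lemma~\ref{lem:der}(3). For
$T\in\CT(J)$, the same then holds for $\im(J,T)$ by Lemma~\ref{lem:der}(2), and for all
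of $T$ by Lemma~\ref{lem:nf}(3). Finally, the two theorems apply to every universal
solution.
\end{proof}

For mappings with st-tgds only, this semantics consists of the nonempty finite unions
of valuations of the core. It is thus the powerset semantics of \cite{GLS}, applied to
the core.

\section{Lower Bounds}\label{sec:lower}

\subsection{All Admissible Semantics}

We use two classical results on context-free languages $L_1,L_2$ given by grammars.
The problem whether $L_1\subseteq L_2$ is co-r.e.-complete, also for languages without
the empty word \cite{BPS}. The problem whether some regular language contains $L_1$
and is disjoint from $L_2$ is undecidable \cite{SW,Hunt}. By coding letters as blocks
of equal length, the latter holds over the alphabet $\{a,b\}$.

The first reduction below adapts Shmueli's encoding of grammars in Datalog
\cite{Shmueli}. Undecidability results for conjunctive queries with negation under
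open world semantics are given in \cite{GIKK}.

\begin{thm}\label{thm:all}
For each of the following descriptions there are a weakly acyclic mapping $M$ and a
Boolean query $q$ such that, for every admissible \Sem, it is undecidable whether $q$
is certain on $\Sem(M,S)$ for a given $S$.
\begin{enumerate}[\upshape(1)]
\item $M$ consists of st-tgds and of full t-tgds with two body atoms, and $q$ is
$A\to A'$ for ground atoms $A,A'$.
\item $M$ consists of such tgds and one egd, and $q$ is a negated ground atom.
\item $M$ consists of packed linear st-tgds, and $q$ is a conjunctive query with one
additional negated atom.
\end{enumerate}
\end{thm}

\begin{proof}
All three mappings will be tagged. By Lemma~\ref{lem:tag}, it suffices to consider the
\PWS.

\proofpart{Ad (1)} The source lists the productions $x\to l$ and $x\to yz$ of a grammar
in Chomsky normal form, in relations $\mathit{Term}_0(x,l)$ and
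$\mathit{Prod}_0(x,y,z)$. We assume that $\mathit{Term}_0$ is nonempty. Two of the
nonterminals are the constants $\mathsf X$ and $\mathsf Y$. We write $L(x)$ for the
language generated by $x$. The mapping copies the two source relations to
$\mathit{Term}$ and $\mathit{Prod}$, and contains the tgds
\begin{align*}
\mathit{Term}_0(x,l)&\to\exists u\,\exists k\,\exists v\,\bigl(E(u,k,v)\wedge W(u,k,v)\bigr),\\
\mathit{Term}(x,l)\wedge E(u,l,v)&\to D(x,u,v),\\
\mathit{Prod}(x,y,z)\wedge D(y,u,v)&\to D'(x,z,u,v),\\
D'(x,z,u,v)\wedge D(z,v,w)&\to D(x,u,w).
\end{align*}
There is exactly one \PWS-solution $T_E$ for each nonempty finite set $E$ of labeled
edges, and there are no others. It contains $D(x,u,v)$ if and only if some walk from
$u$ to $v$ spells a word of $L(x)$. Let $q$ be
$D(\mathsf X,0,1)\to D(\mathsf Y,0,1)$. If $L(\mathsf X)\subseteq L(\mathsf Y)$, then
$q$ holds in every $T_E$. Otherwise it fails when $E$ is a simple path from $0$ to $1$
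spelling a word of $L(\mathsf X)\setminus L(\mathsf Y)$.

\proofpart{Ad (2)} Add the st-tgd $\mathit{Term}_0(x,l)\to\mathit{Ends}(0,1)$ and the
egd $D(\mathsf Y,u,v)\wedge\mathit{Ends}(u,v)\to u=v$. This rules out precisely the sets
$E$ with $D(\mathsf Y,0,1)\in T_E$. So $\neg D(\mathsf X,0,1)$ is certain if and only if
$L(\mathsf X)\subseteq L(\mathsf Y)$.

\proofpart{Ad (3)} Let $a,b,a',b',\#,0,1$ be constants. The mapping has three st-tgds,
all with the body $P_0(x,y,z,f)$. Their heads are $P(x,y,z,f)$, $E(0,\#,0)$, and
\begin{align*}
\exists u,l,v,v_a,v_b\ \bigl(&W(u,l,v,v_a,v_b)\wedge H(u,l,v,0)\wedge E(u,l,v)\\
&\wedge E(v,a,v_a)\wedge E(v_a,a',v)\wedge E(v,b,v_b)\wedge E(v_b,b',v)\bigr).
\end{align*}
Every atom of the last head contains $v$, so the tgds are packed. The query is
\[
q=\exists x,y,z,f,u,v,w\,\bigl(P(x,y,z,f)\wedge E(u,y,v)\wedge E(v,z,w)\wedge
\neg H(u,x,w,f)\bigr).
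\]

Let $L_1,L_2\subseteq\{a,b\}^*$ be context-free. For a word $s$ over $\{a,b\}$, let $s'$
be its reversal with all letters primed. Construct a grammar with nonterminals
$\mathsf Z$ and $\mathsf{Stop}$ such that
\[
L(\mathsf Z)=\#\#\{a,b\}^*,\qquad
L(\mathsf{Stop})=\{\#\,s_1s_2'\,\#\mid s_1\in L_1,\ s_2\in L_2\}.
\]
All these words have length at least two. So we may assume that each production has
the form $x\to yz$, where $y,z$ are terminals or nonterminals other than
$\mathsf{Stop}$. The source contains $P_0(x,y,z,f)$ for each production, with $f=1$ if
$x=\mathsf{Stop}$ and $f=0$ otherwise. We claim that $q$ fails in some \PWS-solution if
and only if a regular language separates $L_1$ from $L_2$.

Suppose that $q$ fails in the \PWS-solution $T$. Each $H$-atom of $T$ has last entry
$0$, and is accompanied by the rest of the third head. By induction on parse trees, if
a walk from $u$ to $w$ spells a word of $L(x)$ for a nonterminal $x\neq\mathsf{Stop}$,
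then $T$ contains $H(u,x,w,0)$ and $E(u,x,w)$. No walk spells a word of
$L(\mathsf{Stop})$, since this would require an $H$-atom with last entry $1$.

Let $Q$ be the set of values reachable from $0$ along edges labeled $a$ or $b$. Each
$v\in Q$ satisfies $H(0,\mathsf Z,v,0)$, so it has successors $v_a,v_b\in Q$ with primed
edges back to $v$. Choosing such successors defines a complete deterministic automaton
on $Q$ with initial state $0$. If $s_1\in L_1$ and $s_2\in L_2$ led to the same state,
some walk would spell $\#s_1s_2'\#$. Thus we obtain a separator by accepting in the
states reached by words of $L_1$.

Conversely, let a complete deterministic automaton with initial state $0$ and
transition function $\delta$ accept a separator. Let $\mathcal G$ be its transition
graph, with a primed reverse edge for each transition and a $\#$-loop at $0$. No walk in
$\mathcal G$ spells a word of $L(\mathsf{Stop})$. Form $T$ by applying the two full
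tgds, and by applying the third tgd with the witness
$(u,x,v,\delta(v,a),\delta(v,b))$ whenever $x$ is a nonterminal and some walk from $u$
to $v$ in $\mathcal G$ spells a word of $L(x)$. The choice $(u,x,v)=(0,\mathsf Z,0)$
qualifies, so $T$ is a \PWS-solution. If the three positive atoms of $q$ hold in $T$,
then some walk from $u$ to $w$ in $\mathcal G$ spells a word of $L(x)$. Hence
$x\neq\mathsf{Stop}$, $f=0$, and $H(u,x,w,0)\in T$. So $q$ fails in $T$.
\end{proof}

Negated $\mathrm{UCQ}^{\neq}$ queries are universal. Therefore Theorems~\ref{thm:neg},
\ref{thm:main} and~\ref{thm:all} give all entries of the table in the introduction.

\subsection{The \GCWA-Semantics}

We finally show that Theorem~\ref{thm:neg} has no counterpart for \GCWA, and that the
recognition algorithm of Theorem~\ref{thm:nf} has none unless
$\mathrm{PTIME}=\mathrm{PSPACE}$. Both proofs use the same mechanism. Given the tgds
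$\varphi\to\exists z\,G(z)$ and $\chi\to G(0)$, the atom $G(1)$ can first appear only in
a \GCWA-solution in which $\varphi$ holds and $\chi$ does not. It is then inherited by
larger \GCWA-solutions, in which $\chi$ may hold. So $G(1)$ records the outcome of a
negative test on a smaller solution.

\begin{thm}\label{thm:gcwa}\mbox{}
\begin{enumerate}[\upshape(1)]
\item For every fixed mapping $M$, the problem whether $T\in\GCWA(M,S)$ is in PSPACE.
For some weakly acyclic $M$ without egds, it is PSPACE-complete.
\item There are a weakly acyclic $M$ without egds and a ground atom $A$ such that the
problem whether $\neg A$ is certain on $\GCWA(M,S)$ is co-r.e.-complete.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Ad (1).} Lemma~\ref{lem:gcwa}(2) gives a recursive test. Its depth is at most
$|T|+1$, and each call needs polynomial space.

For hardness we reduce from the truth of closed quantified Boolean formulas
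$Q_1x_1\cdots Q_nx_n\,\mu$ \cite{SM}, where $\mu$ is built from literals by binary
$\wedge$ and $\vee$. Put $F_n=\mu$. For $i=n,\dots,1$, let $F_{i-1}$ be the conjunction
(if $Q_i=\forall$) or the disjunction (if $Q_i=\exists$) of
\[
\exists x_i\,(x_i\wedge F_i)\qquad\text{and}\qquad\exists x_i\,(\neg x_i\wedge F_i).
\]
Then $F_0$ is equivalent to the given formula. It has linearly many distinct
subformulas, which we call \emph{gates}. No variable is both free and bound in the same
gate.

The source describes the gates by the following atoms, which the st-tgds copy to the
target. It has $\mathit{Var}(x)$ for each variable $x$, and $\mathit{Lit}(g,x,b)$ if $g$
is the literal that is true when $x=b$. It has $\mathit{In}(g,g_1,g_2)$ if
$g=g_1\wedge g_2$, or if $g_1=g_2$ is an immediate subformula of a disjunction or
existential formula $g$. It has $\mathit{Free}(g,x)$ if $x$ is free in $g$, and
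$\mathit{Root}(F_0,g)$ for every gate $g$. Using the same names for the copies, the
t-tgds are
\begin{align}
\mathit{Var}(x)&\to\exists z\,V(x,z),\label{eq:var}\\
\mathit{Lit}(g,x,b)\wedge V(x,b)&\to\exists z\,G(g,z),\label{eq:lit}\\
\mathit{In}(g,g_1,g_2)\wedge G(g_1,1)\wedge G(g_2,1)&\to\exists z\,G(g,z),\label{eq:in}\\
\mathit{Free}(g,x)\wedge V(x,0)\wedge V(x,1)&\to G(g,0),\label{eq:free}\\
\mathit{Root}(r,g)\wedge G(r,1)&\to G(g,1).\label{eq:root}
\end{align}
All special edges end in the second positions of $V$ and $G$, and no edge leaves these
positions. So the mapping is weakly acyclic.

Let $Y$ be a set of atoms $V(x,b)$ with $b\in\{0,1\}$, containing at least one atom for
each variable. Let $T_Y$ consist of the copied source, $Y$, the atoms $G(g,1)$ for all
gates $g$, and the atoms $G(g,0)$ required by \eqref{eq:free}. Then $T_Y$ is a solution,
and it grows with $Y$. Let $T^+$ be the solution $T_Y$ for the largest $Y$. We show that
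$T^+$ is a \GCWA-solution if and only if $F_0$ is true.

\proofpart{``If'' direction} For a gate $g$ and an assignment $\alpha$ to all variables,
let $Y(g,\alpha)$ consist of all atoms $V(x,\alpha(x))$, and of $V(x,0)$ and $V(x,1)$ for
each $x$ that is bound in $g$. Note that $G(g,0)\notin T_{Y(g,\alpha)}$. We prove by
induction that if $\alpha$ satisfies $g$, then some \GCWA-solution inside
$T_{Y(g,\alpha)}$ contains $G(g,1)$.

For a literal, any minimal solution inside $T_{Y(g,\alpha)}$ will do, by \eqref{eq:var}
and \eqref{eq:lit}. Otherwise there are an atom $\mathit{In}(g,g_1,g_2)$ and an
assignment $\alpha'$ satisfying $g_1$ and $g_2$, where $\alpha'$ differs from $\alpha$ at
most on a variable bound in $g$. Then $Y(g_i,\alpha')\subseteq Y(g,\alpha)$. Inside
$T_{Y(g,\alpha)}$, take a solution that is minimal above the union of the two solutions
given by induction. It is a \GCWA-solution, and it contains $G(g,1)$ by \eqref{eq:in}.

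Hence, if $F_0$ is true, the greatest \GCWA-solution in $T^+$ contains $G(F_0,1)$. It
also contains each atom $V(x,b)$ of $T^+$, since such an atom lies in a minimal solution
inside $T^+$. By \eqref{eq:free} and \eqref{eq:root}, it is all of $T^+$.

\proofpart{``Only if'' direction} Let $F_0$ be false. Call a gate $g$ \emph{verified} in
a ground solution $T$ if there is a partial Boolean assignment $\beta$ such that
$V(x,\beta(x))\in T$ wherever $\beta$ is defined, and all total extensions of $\beta$
satisfy $g$. Such a $\beta$ can be restricted to the free variables of $g$. Obtain $f(T)$
from $T$ by deleting all atoms $G(g,1)$ for unverified gates $g$, and all atoms of the
copied relations that do not come from the source. The map $f$ preserves inclusion.

We check that $f(T)$ is a solution. This is clear for the st-tgds, \eqref{eq:var} and
\eqref{eq:free}. The body of \eqref{eq:root} has no match, since $F_0$ is not verified.
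If the body of \eqref{eq:lit} holds, then $g$ is verified, so its witness is kept. If the
body of \eqref{eq:in} holds, then $g_1$ and $g_2$ are verified. If some free variable of
$g$ has both values $0$ and $1$ in $T$, then $G(g,0)$ is a witness. Otherwise $g$ is
verified, and its witness is kept. Indeed, for a conjunction the two restricted
assignments are compatible, and in the other cases $g_1$ implies $g$.

Since $f(T^+)\neq T^+$, Lemma~\ref{lem:gcwa}(3) shows that $T^+$ is not a
\GCWA-solution.

\proofpart{Ad (2)} By (1), counterexamples can be enumerated, so the problem is co-r.e.
For hardness, add the t-tgds
\[
D(\mathsf X,0,1)\to\exists z\,G(z),\qquad D(\mathsf Y,0,1)\to G(0)
\]
to the mapping of Theorem~\ref{thm:all}(1), and let $A=G(1)$. The mapping remains weakly
acyclic. Let $\Gamma$ be its set of dependencies without the first of the two new tgds.

Suppose that $L(\mathsf X)\subseteq L(\mathsf Y)$, and put
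$f(T)=\der_\Gamma(S,S\cup T)|_\tau$. If $f(T)$ contains $D(\mathsf X,0,1)$, then it
contains $D(\mathsf Y,0,1)$ and $G(0)$. So $f(T)$ is a solution, and it does not contain
$G(1)$. By Lemma~\ref{lem:gcwa}(3), no \GCWA-solution contains $G(1)$.

Otherwise, let $E$ be a simple path from $0$ to $1$ spelling a word of
$L(\mathsf X)\setminus L(\mathsf Y)$. Then $T_E\cup\{G(1)\}$ is a solution. For each edge
$e\in E$, the solution $T_{\{e\}}\cup\{G(1)\}$ contains a minimal solution, which must
contain $e$. So the greatest \GCWA-solution in $T_E\cup\{G(1)\}$ contains the whole path.
It therefore contains $D(\mathsf X,0,1)$ and $G(1)$.
\end{proof}

\section{Conclusion}

Invariance under logical equivalence and the inclusive reading of existential
quantifiers are compatible with efficient query answering well beyond packed st-tgds.
Under the greatest admissible semantics, universal queries are tractable for arbitrary
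st-tgds and egds together with weakly acyclic t-tgds whose recursive members are linear.
For the classes of mappings and queries in our table, the remaining undecidability
follows from the requirements themselves. The additional hardness of \GCWA{} in
Theorem~\ref{thm:gcwa} does not. It comes from choosing the least semantics that meets
them.

Our normal form relies on a terminating chase. We leave open which admissible semantics
are tractable for inclusion dependencies or guarded tgds that are not weakly acyclic.
We have also not optimized the dependence of the algorithms on the mapping, which enters
through the size of the normal form and the constant in Lemma~\ref{lem:short}. Finally,
the lower bounds concern classes of mappings. Individual mappings with non-linear
recursion may still have tractable universal queries, and it would be useful to
identify them.

\end{document}
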